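# Sample Complexity with a Simulator for Symmetric Convex and Additive Value Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric methods for Markov Decision Processes can work from an assumption on the optimal value function alone. For Lipschitz functions of $D$ features and uniformly spread samples, the resulting rate is $n^{-1/(D+2)}$. We ask what is gained by choosing samples adaptively, or by assuming more about the value function.

Our first result covers every compact, convex, symmetric function class that contains the constants. Suppose that the value function consists of sufficiently many independent members of the class, and that the features of an action may be a known mixture of points. Then the guarantee of any adaptive learner with a simulator is matched, on problems of half the horizon, by value iteration with a linear smoother on one non-adaptive sample. The overheads, and the number of members required, are polynomial in the horizon and in logarithmic terms.

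Our second result concerns a single additive Lipschitz function of $D$ features. If mixtures are allowed and $\gamma D$ is not an integer, where $\gamma$ is the discount factor, the minimax rate with a simulator is $n^{-1/(2+\lceil\gamma D\rceil)}$ up to logarithms. For $\gamma\ge1-1/(8D)$ it is $n^{-1/(D+2)}$ even without mixtures. All lower bounds hold with known transitions and use large action sets.

## 1 Introduction and motivation

Non-parametric approximate linear programming (NP-ALP) replaces hand-built features with a smoothness assumption on the value function. Pazis and Parr (2013) analyzed it with noisy samples spread uniformly over a $D$-dimensional space. Their max-norm performance bound decays as $n^{-1/(D+2)}$, apart from logarithms and a bias term. They point to two ways beyond it: better sampling, and stronger assumptions in high dimensions.

Both look promising. Adaptive learners can be exponentially faster than batch learners on particular families of problems (Zanette 2021). In regression, additive structure improves the rate to $n^{-1/3}$ in every dimension (Stone 1985). Known exponential lower bounds for adaptive learners use features designed to be hard (Weisz, Amortila, and Szepesvári 2021), so they do not tell us what is possible with a given architecture.

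This paper makes three contributions, all for the setting in which only $Q^*$ is restricted.

1. We prove a lower bound for adaptive learners that applies to every compact, convex, symmetric class containing the constants (Theorem 4.5). A non-adaptive algorithm matches it, up to a factor of two in the horizon and factors polynomial in the horizon and in logarithms. The bound needs several independent copies of the class and allows features to be known mixtures.
2. For one additive Lipschitz function, with mixtures allowed and $\gamma D$ not an integer, we determine the exact minimax exponent (Theorems 5.1 and 5.2). The effective dimension is $\lceil\gamma D\rceil$, and a linear program attains it.
3. We remove both the copies and the mixtures for additive functions, at the cost of a factor of eight in the horizon (Theorem 5.4). For $\gamma\ge1-1/(8D)$, no adaptive learner improves on the exponent $1/(D+2)$ for any class between the additive and the Lipschitz functions.

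## 2 Background

We consider Markov Decision Processes (MDPs) with a standard Borel state space, a finite set of actions in each state, rewards in $[-1,1]$ and discount factor $\gamma\in[0,1)$. Action sets may be arbitrarily large. The *horizon* is $1/(1-\gamma)$. The optimal action-value function is the unique bounded solution of

$$Q^*(s,a)=E[r+\gamma V^*(s')\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a).$$

A *simulator* takes a state-action pair and returns an independent sample $(r,s')$. An *adaptive learner* chooses each query from the earlier answers, and then outputs a stationary, possibly randomized, policy $\pi$. Its *loss* is $\sup_s(V^*(s)-V^\pi(s))$.

We use two standard facts. A policy that is greedy for a function within $\epsilon$ of $Q^*$ plus a constant has loss at most $2\epsilon/(1-\gamma)$. Conversely, the loss of $\pi$ is at least $V^*(s)-E_{a\sim\pi(s)}Q^*(s,a)$ for every $s$.

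We write $\mu f=\int f\,d\mu$, $y_+=\max(y,0)$ and $[m]=\{1,\dots,m\}$. The inner product and norm of $L_2(\nu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

## 3 Value iteration on a fixed sample

### Definitions and assumptions

An *architecture* is a compact metric space $X$ together with a set $\mathcal F$ of continuous functions $X\to[-1,1]$. We require $\mathcal F$ to be compact in the max-norm, convex and symmetric ($\mathcal F=-\mathcal F$), and to contain the constant $1$. Examples include bounded Lipschitz and Hölder balls, and norm-bounded linear and kernel models with an intercept.

An MDP is *represented* by the architecture if it comes with a known feature map $k$ with the following properties.

- Each $k(s,a)$ is a finitely supported probability measure on $X$. We write $f(s,a)=\int f\,dk(s,a)$.
- $Q^*(s,a)=f^*(s,a)$ for some unknown $f^*\in\mathcal F$.
- For every $x\in X$ there is a known pair with $k(s,a)=\delta_x$. To *sample at $x$* is to query that pair.

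We call $k$ *deterministic* if all its values are point masses, as in NP-ALP. Mixtures arise when an action leads by a known random rule to a post-decision state. Nothing else is assumed about rewards or transitions.

The architecture with $m$ *heads*, $\mathcal F^m$, has domain $[m]\times X$ and consists of the functions $F$ with $F(i,\cdot)\in\mathcal F$ for all $i$. This is the usual way to handle a discrete mode or time index.

Fix $n$ and put $\zeta=1/(2\sqrt n)$. Let $X_0$ be a smallest $\zeta$-net of $X$ for the distance $\sup_{f\in\mathcal F}|f(x)-f(x')|$, and let $M=|X_0|$. Only $\log M$ enters our bounds.

**Definition 3.1.** For a distribution $\nu$ on $X$, let

$$\omega_\gamma(\nu,\tau)=\max\Big\{\|f\|_\infty:\ f\in\mathcal F,\ \big\|(|f|-\gamma\|f\|_\infty)_+\big\|\le\tau\Big\},\qquad \omega^*_\gamma(n)=\inf_\nu\omega_\gamma(\nu,n^{-1/2}).$$

At $\gamma=0$ this is the modulus of continuity of max-norm regression. For $\gamma>0$, only the part of a function above a fraction $\gamma$ of its height counts as visible. For 1-Lipschitz functions on $[0,1]^D$ the extremal functions are cones, and $\omega^*_\gamma(n)$ has order $n^{-1/(D+2)}/(1-\gamma)$ for large $n$.

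Constant functions and rescaling show that

$$\omega_\gamma(\nu,\tau)\ge\min(1,\tau),\qquad \omega_\gamma(\nu,c\tau)\le c\,\omega_\gamma(\nu,\tau)\quad\text{for }c\ge1.\tag{1}$$

### The algorithm

Given $\nu$ and $\delta\in(0,1)$, set $\ell=\ln(4mM/\delta)$, $\tau=32\sqrt{\ell/n}$ and $t=2\omega_\gamma(\nu,\tau)$.

1. For each $u\in X_0$, let $\alpha_u=0$ if no $f\in\mathcal F$ has $f(u)\ge t$. Otherwise let $\alpha_u=cw$, with $c$ and $w$ from Lemma 3.2.
2. In each head $i$, draw $x_{i1},\dots,x_{in}$ independently from $\nu$. Sample once at each point, obtaining $(r_{ij},s'_{ij})$.
3. Find the fixed point of
$$\hat f(i,u)\leftarrow\frac1n\sum_{j=1}^n\alpha_u(x_{ij})\Big(r_{ij}+\gamma\max_a\hat f(s'_{ij},a)\Big),$$
where $\hat f(i,x)$ is read from the net point nearest to $x$.
4. Act greedily with respect to $\hat f$.

### Key properties

The weights trade bias against noise and against amplification of earlier errors.

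**Lemma 3.2.** *Suppose some $f\in\mathcal F$ has $f(u)\ge t$. Then there are $w:X\to[-1,1]$ with $\|w\|>\tau$ and $c\ge0$ such that, with $\beta=\gamma t\,\nu|w|+\|w\|^2$,*

$$|f(u)-c\langle w,f\rangle|\le t-c\beta\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Let $f_0$ minimize $\|(|f|-\gamma t)_+\|$ over the compact set $\{f\in\mathcal F:f(u)\ge t\}$, and put $w=\operatorname{sign}(f_0)(|f_0|-\gamma t)_+$. Since $\|f_0\|_\infty\ge t>\omega_\gamma(\nu,\tau)$, we have $\|w\|\ge\|(|f_0|-\gamma\|f_0\|_\infty)_+\|>\tau$.

The function $w$ has least norm in the convex set $\{f-g: f\in\mathcal F,\ f(u)\ge t,\ |g|\le\gamma t\}$. Hence $\langle w,f-g\rangle\ge\|w\|^2$ on that set. Taking $g=\gamma t\operatorname{sign}(w)$ gives $\langle w,f\rangle\ge\beta$ whenever $f(u)\ge t$.

The planar convex set $\{(\langle w,f\rangle,f(u)):f\in\mathcal F\}$ therefore misses the quadrant $(-\infty,\beta)\times[t,\infty)$. A separating line gives $c_1,c_2\ge0$, not both zero, with

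$$c_2f(u)-c_1\langle w,f\rangle\le c_2t-c_1\beta\qquad\text{for all }f\in\mathcal F.$$

Taking $f=0$ shows that $c_2>0$. Set $c=c_1/c_2$ and use the symmetry of $\mathcal F$. □

## 4 Error bounds

We first bound the loss of the algorithm. The rest of the section shows that adaptive learners face nearly the same bound.

**Theorem 4.1.** *On any MDP represented by $\mathcal F^m$, with probability at least $1-\delta$, step 3 is a max-norm contraction and the loss is at most*

$$\frac{192\sqrt\ell}{1-\gamma}\,\omega_\gamma(\nu,n^{-1/2}).$$

*Proof.* Fix a head $i$ and a point $u$ to which Lemma 3.2 applies, so that $t\le1$. The variable $Y=r+\gamma V^*(s')$ has conditional mean $f^*(i,x)$ and satisfies $|Y|\le2$. By Bernstein's inequality, with probability at least $1-4e^{-\ell}$, the sample means of $wY$ and $|w|$ are both within

$$\sqrt{8\ell/n}\,\|w\|+\frac{8\ell}{3n}\le\frac{\|w\|^2}{8}$$

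of their expectations. Assume that this holds for all $(i,u)$, which has probability at least $1-\delta$.

Lemma 3.2 with $f=0$ gives $c\le t/\beta$, and $\beta\le2\|w\|$. The Lipschitz constant of the update at $(i,u)$ is thus at most

$$\gamma c\Big(\nu|w|+\frac{\|w\|^2}8\Big)\le1-\frac{7\|w\|^2}{8\beta}\le1-\frac7{16}\|w\|<1.$$

Suppose $|\hat f-f^*|\le t$ on the net. Then every next-state value is within $t+\zeta$ of $V^*$, so the updated error at $(i,u)$ is at most

$$(t-c\beta)+\frac{c\|w\|^2}8+c\gamma(t+\zeta)\Big(\nu|w|+\frac{\|w\|^2}8\Big)\le t-c\|w\|^2\Big(1-\frac18-\frac1{64}-\frac3{16}\Big)\le t.$$

Here we used $\nu|w|\le\|w\|$, $\zeta\le\|w\|/64$ and $t+\zeta\le3/2$. At the remaining net points $\alpha_u=0$, and the error is below $t$ by symmetry of $\mathcal F$.

The fixed point is therefore within $t$ of $f^*$ on the net. By (1) it is within $t+\zeta\le3\omega_\gamma(\nu,\tau)$ everywhere. The loss is at most $6\omega_\gamma(\nu,\tau)/(1-\gamma)$, and (1) finishes the proof. □

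All our lower bounds use MDPs of one form. Let $Z$ be the domain of an architecture. A *menu* is a finite non-empty set of finitely supported probability measures on $Z$. For each $z$, specify a mean reward $r(z)\in[-\frac12,\frac12]$ and a distribution $P_z$ on a fixed finite collection of menus.

The states of the *menu MDP* are these menus, a start menu, and the singletons $\{\delta_z\}$. The actions of a state are its elements. Action $\mu$ has features $\mu$ and pays a $\pm1$ reward with mean $\mu r$. Independently of the reward, it moves to a state drawn from $\int P_z\,d\mu(z)$. If a bounded $F$ satisfies

$$F(z)=r(z)+\gamma\,E_{A\sim P_z}\max_{\mu\in A}\mu F\qquad\text{for all }z,\tag{2}$$

then integrating against each action shows that $Q^*(A,\mu)=\mu F$.

**Lemma 4.2.** *Let $\theta$ be uniform on a finite set. Suppose functions $F_\theta$ satisfy (2) with rewards $r_\theta$ and common transitions $P$, and that:*

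1. *some $r_0:Z\to[-\frac12,\frac12]$ satisfies $E_\theta(r_\theta(z)-r_0(z))^2\le1/(4n)$ for all $z$;*
2. *the start menu has an action $\mu(\theta)$ whose value exceeds all others by at least $\epsilon$, and no action equals $\mu(\theta)$ with probability above $1/4$.*

*Then for every adaptive learner with $n$ queries, even one that knows $P$, there is a $\theta$ for which the loss is at least $\epsilon/2$ with probability at least $1/3$.*

*Proof.* Let $\mathbb P_\theta$ and $\mathbb P_0$ be the laws of the interaction under $r_\theta$ and $r_0$. The KL divergence between $\pm1$ variables with means $y,y'\in[-\frac12,\frac12]$ is at most $(y-y')^2/(1-y'^2)\le\frac43(y-y')^2$.

By Jensen's inequality, condition 1 also holds for the mean reward of every action. Under $\mathbb P_0$ the queries do not depend on $\theta$, so the chain rule gives $E_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le1/3$.

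Let $S_\theta$ be the event that the output policy plays $\mu(\theta)$ with probability above $1/2$ at the start menu. At most one action can have such a probability, so $E_\theta\mathbb P_0(S_\theta)\le1/4$. Pinsker's inequality gives $E_\theta\mathbb P_\theta(S_\theta)\le1/4+\sqrt{1/6}<2/3$. Outside $S_\theta$ the loss is at least $\epsilon/2$. □

The next lemma is the central device. If maximization can read $\theta$ from the value function at full amplitude, then fixed transitions can write back any function of $\theta$ whose range is smaller by a factor $\gamma$. Rewards have to supply only what falls outside that range.

**Lemma 4.3.** *Let $\gamma,\epsilon>0$ and let $\theta$ be uniform on a finite set of size at least four. Let $F_\theta$ and $r_0$ map $Z$ to $[-\frac12,\frac12]$. Suppose there are finitely supported probability measures $\mu_\theta$ and $\mu_\perp$ with*

$$\mu_\theta F_\theta=\epsilon,\qquad\mu_yF_\theta\le0\ \ (y\ne\theta),\qquad\mu_\perp F_\theta=0,$$

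*and that*

$$E_\theta\operatorname{dist}\big(F_\theta(z)-r_0(z),[0,\gamma\epsilon]\big)^2\le\frac1{4n}\qquad\text{for all }z.$$

*Then there are menu MDPs with value functions $F_\theta$ that satisfy the hypotheses of Lemma 4.2.*

*Proof.* From $z$, draw $U$ uniformly from $[0,\gamma\epsilon]$ and move to the menu

$$A=\{\mu_\perp\}\cup\{\mu_y:\ F_y(z)-r_0(z)>U\}.$$

This rule does not depend on $\theta$. The maximum of $\mu F_\theta$ over $A$ is $\epsilon$ if $F_\theta(z)-r_0(z)>U$, and zero otherwise. So the last term of (2) is the projection of $F_\theta(z)-r_0(z)$ onto $[0,\gamma\epsilon]$.

Define $r_\theta$ by (2). It lies between $r_0$ and $F_\theta$, and $|r_\theta-r_0|$ equals the distance in the hypothesis. Take the set of all $\mu_y$ as the start menu. □

Members of an arbitrary class may resemble each other too closely to be read in this way. We separate them with a standard code (Kautz and Singleton 1964).

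**Lemma 4.4.** *For $N\ge2$ and $\kappa\in(0,1)$ there are a prime $p=O(\kappa^{-1}\log N)$ and sets $C_1,\dots,C_N\subset\mathbb F_p^2$ of size $p$ whose pairwise intersections have size at most $\kappa p$.*

*Proof.* Let $K=\lceil\log_2N\rceil$ and let $p$ be the least prime that is at least $K/\kappa$. Take the graphs of $N$ distinct polynomials of degree below $K$. □

We can now prove the main theorem.

**Theorem 4.5.** *Fix an architecture, $\gamma\in[0,1)$ and $n\ge1$, and let $N=\lceil3n\ln(4M)\rceil$. There is an $m_0=O((1-\gamma)^{-4}\log^2N)$, with an absolute implied constant, such that the following holds for every $m\ge m_0$.*

*For every adaptive learner with $\lfloor m/m_0\rfloor n$ queries, there is an MDP represented by $\mathcal F^m$, with discount factor $(1+\gamma)/2$, on which the loss is at least $\omega^*_\gamma(n)/11$ with probability at least $1/3$. The feature map uses mixtures. The transitions may be revealed to the learner.*

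*Proof.* Let $t=\omega^*_\gamma(n)$, which is positive by (1). For $f\in\mathcal F$ write $\psi_f=(|f|-\gamma t)_+$.

*Step 1: a list of functions that is rarely visible at any one point.* Let $\mathcal F_t$ be the compact set of $f\in\mathcal F$ with $\max f=\|f\|_\infty=t$. For every $\nu$, rescaling a maximizer in Definition 3.1, and changing its sign if needed, gives $f\in\mathcal F_t$ with $\nu\psi_f^2\le1/n$.

The payoff $\psi_f(x)^2$ is continuous on the compact set $\mathcal F_t\times X$. By the minimax theorem, some distribution on $\mathcal F_t$ has $E_f\psi_f(x)^2\le1/n$ for all $x$.

Draw $f_1,\dots,f_N$ from this distribution. At a fixed $x$, the average of the $\psi_{f_l}(x)^2$ exceeds $2/n$ with probability at most $e^{-N/(3n)}\le1/(4M)$, by Chernoff's bound. Fix a draw for which this happens at no net point. Passing to the nearest net point changes each $\psi_{f_l}$ by at most $\zeta$, so

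$$\frac1N\sum_{l=1}^N\psi_{f_l}(x)^2\le\frac{(\sqrt2+1/2)^2}{n}\le\frac4n\qquad\text{for all }x\in X.\tag{3}$$

Choose $x_l$ with $f_l(x_l)=t$.

*Step 2: coding the list across heads.* Apply Lemma 4.4 with $\kappa=(1-\gamma)^2/4$. Set $m_0=p^2+1$ and $G=\lfloor m/m_0\rfloor$. Label $Gp^2$ of the heads by $[G]\times\mathbb F_p^2$ and call them *coded*. At least one head is left over.

For $\theta=(g,l)\in[G]\times[N]$, let $C_\theta=\{g\}\times C_l$. On coded heads define

$$r_0=-\tfrac14\kappa(1+\gamma)t,\qquad F_\theta(i,x)=r_0+\tfrac14\mathbf 1\{i\in C_\theta\}\,\big(f_l(x)+\gamma t\big).$$

On the other heads let $F_\theta=r_0=0$. Each head of $F_\theta$ is $0$ or $f_l/4$, plus a constant of size at most $1/4$. Hence $F_\theta\in\mathcal F^m$ and $|F_\theta|\le1/2$.

*Step 3: reading the code.* Let $\mu_\theta$ be uniform on $C_\theta\times\{x_l\}$, and let $\mu_\perp$ be a point mass in a head that is not coded. Then $\mu_\perp F_\theta=0$ and

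$$\mu_\theta F_\theta=\epsilon:=\tfrac14(1+\gamma)(1-\kappa)t.$$

For $y\ne\theta$, at most a fraction $\kappa$ of $C_y$ lies in $C_\theta$. Since $f_l\le t$, this gives $\mu_yF_\theta\le0$.

*Step 4: the range.* Let $\gamma'=(1+\gamma)/2$. Because $\kappa(1+\gamma)^2\le(1-\gamma)^2$,

$$\gamma'\epsilon=\tfrac18(1+\gamma)^2(1-\kappa)t\ge\tfrac12\gamma t.$$

The distance from $F_\theta(i,x)-r_0$ to $[0,\gamma'\epsilon]$ is therefore at most $\frac14\mathbf 1\{i\in C_\theta\}\psi_{f_l}(x)$. A head belongs to at most one of the $G$ groups, so by (3) the mean square of this distance is at most $1/(4Gn)$.

Lemmas 4.3 and 4.2 now apply with discount factor $\gamma'$ and $Gn$ queries. They give loss at least $\epsilon/2\ge3t/32\ge t/11$. □

**Corollary 4.6.** *Let $m\ge m_0$. Suppose some adaptive learner with $\lfloor m/m_0\rfloor n$ queries has loss at most $\epsilon$, with probability above $2/3$, on every MDP represented by $\mathcal F^m$ with discount factor $(1+\gamma)/2$. Then for some $\nu$ the algorithm of Section 3, using $mn$ non-adaptive samples, has loss*

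$$O\Big(\frac{\epsilon\sqrt{\ln(4mM/\delta)}}{1-\gamma}\Big)$$

*with probability at least $1-\delta$ on every MDP represented by $\mathcal F^m$ with discount factor $\gamma$.*

*Proof.* Theorem 4.5 gives $\omega^*_\gamma(n)\le11\epsilon$. Choose $\nu$ with $\omega_\gamma(\nu,n^{-1/2})\le12\epsilon$ and apply Theorem 4.1. □

The two sample sizes differ by a factor of at most $2m_0$. Max-norm contraction has long been known to suffice for fitted value iteration (Gordon 1995). The corollary is a converse: under its assumptions, if any adaptive algorithm succeeds, then a contracting linear smoother succeeds at half the horizon.

## 5 Additive value functions

Let $\mathcal A_D$ consist of the functions $f(x)=\frac1D\sum_{j=1}^Dg_j(x_j)$ on $[0,1]^D$, where each $g_j$ is 1-Lipschitz and bounded by one. This section uses a single head. Constants may depend on $D$ and $\gamma$, and $n$ is sufficiently large.

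**Theorem 5.1.** *Let $d=\lfloor\gamma D\rfloor+1$. A linear program on $n$ non-adaptive samples has loss $O((\ln n/n)^{1/(d+2)})$, with probability at least $1-1/n$, on every MDP represented by $\mathcal A_D$.*

*Proof.* Let $q=\lceil(n/\ln n)^{1/(d+2)}\rceil$. For $I\subset[D]$ of size $d$, form $x^I$ from $x$ by rounding the coordinates in $I$ to the nearest multiple of $1/q$ and setting the others to zero. The set $Z_0$ of all such points has size $O(q^d)$. For $y:Z_0\to\mathbb R$, define

$$(Wy)(x)=\frac Dd\operatorname*{avg}_{|I|=d}y(x^I).$$

Each coordinate lies in a fraction $d/D$ of the sets $I$. Additivity therefore gives $\|Wf^*-f^*-c_0\|_\infty\le1/(2q)$, where $c_0=(D/d-1)f^*(0)$.

Sample $\lfloor n/|Z_0|\rfloor$ times at each $z\in Z_0$. Let $\hat Bf(z)$ be the sample mean of $r+\gamma\max_af(s',a)$. By Hoeffding's inequality, $|\hat Bf^*-f^*|=O(1/q)$ on all of $Z_0$ with probability at least $1-1/n$.

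The operator $W\hat B$ is a contraction with factor $\lambda=\gamma D/d<1$, and $W\hat B(f+c)=W\hat Bf+\lambda c$ for constants $c$. It thus moves $f^*+c_0/(1-\lambda)$ by only $O(1/q)$. Its fixed point is within $O(1/q)$ of $f^*$ plus a constant, so the greedy policy has loss $O(1/q)$.

Finally, $\hat BW$ is a monotone contraction. The fixed point is therefore $Wy$, where $y$ minimizes $\sum_zy(z)$ subject to $y\ge\hat BWy$. Adding one variable per sampled next state makes this a linear program. □

For the lower bounds we specify each $g_j$ by a table. Place $R$ *cells* at equally spaced points of $[0,1]$, including both ends. Give them values in $[-h,h]$, where $h=1/(2R)$, and interpolate linearly. The resulting function $F$ lies in $\mathcal A_D$.

Call a point whose coordinates are all cells a *tuple*. Every $x$ has a random rounding to a tuple $\tilde x$, not depending on the table values, with $F(x)=EF(\tilde x)$. We extend rewards and transitions from tuples to the cube by the same expectation. This preserves (2), and it preserves condition 1 of Lemma 4.2 by Jensen's inequality. So it suffices to work on tuples.

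**Theorem 5.2.** *Let $\gamma>0$ and $d=\lceil\gamma D\rceil$. For every adaptive learner with $n$ queries there is an MDP represented by $\mathcal A_D$, with mixtures, on which the loss is $\Omega(n^{-1/(d+2)}/\ln^2n)$ with probability at least $1/3$.*

*Proof.* Let $q=\lceil(2^{D+2}n)^{1/(d+2)}\rceil$ and let $\theta$ be uniform on $[q]^D$. Apply Lemma 4.4 with $N=q^D$ and $\kappa=\frac12(1-\frac{d-1}{\gamma D})>0$ to obtain sets $C_\theta$.

Each coordinate $j$ has a null cell of value zero, and cells $(i,v)\in\mathbb F_p^2\times[q]$ of value

$$h\big(\mathbf 1\{i\in C_\theta,\ v=\theta_j\}-\kappa\big).$$

Let $\mu_\perp$ be the point mass at the null tuple. Let $\mu_y$ be uniform on the tuples $((i,y_1),\dots,(i,y_D))$ with $i\in C_y$. Then $\mu_\theta F_\theta=\epsilon:=h(1-\kappa)$, and $\mu_yF_\theta\le0$ for $y\ne\theta$.

Let $r_0$ be $-h\kappa$ times the fraction of non-null cells in the tuple. Then $F_\theta-r_0=hS/D$, where $S$ counts the coordinates whose indicator is one. This lies in $[0,\gamma\epsilon]$ unless $S\ge d$, an event of probability at most $2^Dq^{-d}$. The mean squared distance to the interval is thus at most $h^22^Dq^{-d}\le1/(4n)$.

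Lemmas 4.3 and 4.2 give loss at least $\epsilon/2=\Omega(1/(qp^2))$, and $p=O(\ln n)$. □

The exponents in Theorems 5.1 and 5.2 agree whenever $\gamma D$ is not an integer. Each increase of $1/D$ in the discount factor then adds one dimension to the problem.

We now remove the mixtures. They were used to average over a code *before* maximizing. Instead, we will store the averages in the tables themselves. A table can be indexed by only one component of $\theta$, so we need a code that can be tested one component at a time.

Let $p\ge4K$ be prime. Let $\mathcal P$ be the set of polynomials over $\mathbb F_p$ of degree at most $K$ with zero constant term, and let $\theta\in\mathcal P^D$. A *check* is a pair $(c,b)\in\mathbb F_p^D\times\mathbb F_p$. A *claim about coordinate $j$* is a quadruple $e=(j,v,c,b)$, with $v\in\mathcal P$ and $(c,b)$ a check. Their truth values are

$$\chi_{c,b}=\mathbf 1\Big\{\sum_l\theta_l(c_l)=b\Big\},\qquad I_e=\mathbf 1\{\theta_j=v\}\,\chi_{c,b}.$$

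For $z\in\mathbb F_p$, let $e[z]$ be the check obtained from $(c,b)$ by replacing $c_j$ with $z$ and $b$ with $b+v(z)-v(c_j)$. The *score* of $e$ is $T_e=\frac1p\sum_z\chi_{e[z]}$.

**Lemma 5.3.** *If $I_e=1$ then $T_e=1$. If $I_e=0$ then $T_e\le1/4$.*

*Proof.* The check $e[z]$ holds exactly when $z$ is a root of

$$\theta_j(z)-v(z)+\Big(\sum_{l\ne j}\theta_l(c_l)+v(c_j)-b\Big).$$

The bracket is the constant term of this polynomial. So the polynomial is zero exactly when $\theta_j=v$ and the bracket vanishes, that is, when $I_e=1$. Otherwise it has at most $K\le p/4$ roots. □

**Theorem 5.4.** *Let $\gamma\ge7/8$ and $d=\lfloor(8\gamma-7)D\rfloor+1$. For every adaptive learner with $n$ queries there is an MDP represented by $\mathcal A_D$, with a deterministic feature map, on which the loss is $\Omega(n^{-1/(d+2)}/\ln^{D+2}n)$ with probability at least $1/3$.*

*Proof.* Let $q_0=(2^{D+2}n)^{1/(d+2)}$. Take a prime $p$ between $4\lceil\log_2q_0\rceil$ and $8\lceil\log_2q_0\rceil$, and the least $K$ with $q:=p^K\ge q_0$. Then $p\ge4K$, $|\mathcal P|=q$ and $q<pq_0$. Let $\theta$ be uniform on $\mathcal P^D$.

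*Tables.* Coordinate $j$ has three kinds of cells:

- a *claim cell* of value $hI_e$ for each claim $e$ about coordinate $j$;
- a *score cell* of value $\frac h3(T_e-\frac14)$ for each claim $e$ about any coordinate;
- a null cell of value zero.

Thus $R=(D+1)qp^{D+1}+1$.

*Tasks.* A task is a choice among cells. Each of the following tasks is available in every coordinate $j$, and its best value does not depend on $j$.

- To *read* a check $(c,b)$, choose among the claim cells $(j,v,c,b)$ with $v\in\mathcal P$. The best value is $h\chi_{c,b}$.
- To *verify* a claim $e$, choose between its score cell and the null cell. By Lemma 5.3 the best value is $hI_e/4$.
- To *idle*, take the null cell.

*Transitions.* Consider a tuple $x$. Let $J$ be the coordinates holding claim cells and $J'$ those holding score cells. Let $e_j$ be the claim associated with coordinate $j\in J\cup J'$. Put $u=\min(|J|,d-1)$ and $L=D-u$. Draw one task as follows.

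- For each $j\in J'$, with probability $1/(3\gamma L)$, read $e_j[z]$ for a uniform $z\in\mathbb F_p$.
- For each $j\in J$, with probability $4(1-\gamma)/(\gamma L)$, verify $e_j$.
- With the remaining probability, idle.

We have $|J'|\le L$ and $L\ge D-d+1\ge8D(1-\gamma)$. The listed probabilities therefore sum to at most $\frac1{3\gamma}+\frac1{2\gamma}\le1$.

The next menu consists of the point masses at all tuples that keep $u$ of the claim cells of $x$ in place and perform the drawn task in each of the other $L$ coordinates. Nothing in this rule depends on $\theta$.

*The Bellman equation.* Let $S=\sum_{j\in J}I_{e_j}$. The best action of the next menu keeps as many true claims as it can. Its value is $\frac hD\min(S,d-1)$, plus $L/D$ times the best value of the task. The last term of (2) is therefore

$$\frac hD\Big(\gamma\min(S,d-1)+\frac13\sum_{j\in J'}T_{e_j}+(1-\gamma)S\Big).$$

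On the other hand,

$$F_\theta(x)=\frac hD\Big(S+\frac13\sum_{j\in J'}T_{e_j}-\frac{|J'|}{12}\Big).$$

So (2) holds with

$$r_\theta(x)=r_0(x)+\frac{\gamma h}D(S-d+1)_+,\qquad r_0(x)=-\frac{h|J'|}{12D}.$$

Both rewards lie in $[-\frac12,\frac12]$.

*Information.* A claim cell in coordinate $j$ can be true only if $\theta_j$ equals one specified polynomial. The $\theta_j$ are independent, so $S\ge d$ has probability at most $2^Dq^{-d}$. Hence $E_\theta(r_\theta-r_0)^2\le h^22^Dq^{-d}\le1/(4n)$.

*The decision.* For each $v\in\mathcal P$, put in the start menu the tuple that holds the score cell of $(1,v,0,0)$ in every coordinate. The check $(0,0)$ is always true. This action therefore has value $h/4$ if $v=\theta_1$, and at most zero otherwise.

Since $q\ge4$, Lemma 4.2 gives loss at least $h/8=\Omega(1/(q_0p^{D+2}))$. □

**Corollary 5.5.** *Let $\gamma\ge1-1/(8D)$. Let $\mathcal F\supseteq\mathcal A_D$ be any architecture on $[0,1]^D$ whose members have a common Lipschitz constant. Then the minimax loss of adaptive learners, at confidence $3/4$, is $n^{-1/(D+2)}$ up to powers of $\ln n$. This holds with or without mixtures.*

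*Proof.* Theorem 5.4 applies with $d=D$. In Theorem 5.1 we also have $d=D$. There $W$ is plain rounding, and the proof uses only Lipschitz continuity. □

The corollary covers bounded Lipschitz sums of low-order interactions. It also covers functions with $|\partial^\alpha f|\le1$ for all $\alpha\in\{0,1\}^D$, a mixed-smoothness class of the kind used with sparse grids (Bungartz and Griebel 2004).

## 6 Related Work

The setting of this paper follows Pazis and Parr (2013), including the feature map and the max-norm performance criterion. Contraction conditions for fitted value iteration go back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Ormoneit and Sen (2002) analyzed sampled kernel smoothers, and Zanette et al. (2019) controlled the amplification caused by extrapolation. Theorem 4.1 combines these ideas with the convex duality of Donoho (1994). Its role here is to show how tight Theorem 4.5 is.

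The closest lower bounds concern linear features. Zanette (2021) showed that bootstrapping can hide everything except a spherical cap from a batch learner. Definition 3.1 extends that cap to general classes. In his instances an adaptive learner with exact feedback can find the cap from the transitions. Our transitions reveal nothing, and our statements are worst-case over all represented MDPs, so they are consistent with his separation.

Weisz, Amortila, and Szepesvári (2021) proved exponential lower bounds for adaptive planners, using many actions with nearly orthogonal features. Lemma 4.3 descends from their use of maximization to carry a hidden parameter. The difference is that we take the class as given, and obtain a bound that tracks its own modulus. For additive classes this yields matching exponents.

Long and Han (2022) also bound simulator-based learning by a modulus of continuity, for reward functions in a Banach ball. Their upper bound for unknown transitions needs an additional assumption on the Bellman operator. Positive results for smooth problems (Maran et al. 2024), general classes (Xie and Jiang 2021) and factored MDPs (Guestrin et al. 2003) likewise restrict the dynamics. Our results show what such restrictions can be worth: additivity of the value function alone does not preserve the regression rate.

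For linear problems on convex symmetric classes, it is classical that adaptive information helps little (Bakhvalov 1971; Gal and Micchelli 1980). Corollary 4.6 is an analogue for the nonlinear problem of solving a Bellman equation. Step 1 of Theorem 4.5 uses minimax duality in the manner of the bandit characterization of Hanneke and Wang (2025). Lemma 5.3 borrows testing along axis-parallel lines from Babai, Fortnow, and Lund (1991).

## 7 Discussion

Theorem 4.5 needs both heads and mixtures. We removed them for additive functions, but not for general classes. We do not know whether the factor of two in Corollary 4.6 or the factor of eight in Theorem 5.4 is necessary. The exact additive exponent with mixtures remains open when $\gamma D$ is a positive integer.

The hard MDPs depend on $n$ and have action sets that grow with $n$, so the lower bounds do not address a fixed small number of actions. The upper bounds assume that every feature point can be sampled. We make no claim about the cost of computing $\nu$ or the weights for a general class.
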